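# The Memory Cost of Statistical Inference for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Difference (TD) learning estimates a value function with $d$ linear features while storing $O(d)$ numbers. We show that a valid confidence interval can cost far more than the estimate. We exhibit a family of problems with discount factor $\gamma$, independent transitions, perfectly conditioned features and no approximation error, for which three things hold at a given state. (i) Averaged TD estimates the value to any constant accuracy from $O(d)$ transitions, on average over the dynamics. (ii) With quadratic memory, $O(d)$ transitions also give an honest confidence interval of that accuracy. (iii) Every streaming algorithm with $d^{2-\alpha}$ bits of memory needs $\Omega(d\log d/(1-\gamma))$ transitions to produce such an interval. With fewer transitions, its honest intervals have expected length polynomial in $d$, even if it is handed the true parameter as a guess. The bound holds for horizons up to a small power of $d$ and is attained by TD.

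## 1 Introduction

In a regular parametric model, a confidence interval takes about as much data as a point estimate of the same accuracy. Online methods add a second resource, memory. This paper asks whether estimation and inference remain equally hard when memory is limited. We study the question for policy evaluation in Reinforcement Learning (RL).

The standard online method for this task is TD learning (Sutton, 1988) with iterate averaging (Polyak and Juditsky, 1992). Samsonov et al. (2024) and Wu, Li, Wei and Rinaldo (2024) proved Berry–Esseen bounds for it and derived confidence sets with finite-sample guarantees. Later work sharpened or extended these results (Butyrin et al., 2025, 2026; Wu, Wei and Rinaldo, 2025; Cai et al., 2026).

Wu, Li, Wei and Rinaldo also compare inferential procedures by their space complexity. Their own procedure uses $O(d)$ space for the estimate and $O(d^2)$ space for the confidence set. One might expect the quadratic cost to be avoidable, since a few independent runs of a nearly median-unbiased estimator already yield an interval (Kuchibhotla et al., 2024). We show that it can be avoided only by using many more samples. Our contributions are as follows.

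1. *A lower bound for all low-memory procedures.* Consider any algorithm with $d^{2-\alpha}$ bits of memory and at most $c\,d\log d/(1-\gamma)$ transitions. It cannot detect a certain change of size $d^{\alpha/12}$ in the value of a given state. Its honest intervals must therefore be that long (Theorem 3.1 and Corollary 3.2).

2. *Estimation is cheap on the same instances.* Averaged TD attains any constant accuracy from $O(d)$ transitions, whatever the horizon (Theorem 3.3).

3. *Matching upper bounds.* Quadratic memory gives short honest intervals from $O(d)$ transitions. Nearly linear memory gives them from $O(d\log d/(1-\gamma))$ transitions (Theorems 3.4 and 3.5).

| task, at constant accuracy | memory in bits | transitions |
|---|---|---|
| point estimate | $O(d\log d)$ | $O(d)$ |
| honest interval | $O(d^2\log d)$ | $O(d)$ |
| honest interval | from $Cd\log d$ to $d^{2-\alpha}$ | $\Theta\big(d\log d/(1-\gamma)\big)$ |

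**Scope.** Transitions are independent, as in Wu, Li, Wei and Rinaldo (2024). Unlike theirs, our instances have a continuous state space and Gaussian reward noise. Error and length are averaged over the dynamics, while coverage is required on every instance. The paper reports no experiments.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or of any array, and $\|\cdot\|$ for the spectral norm. The letter $C$ denotes a universal constant that may change from line to line.

## 2 Background

**Linear policy evaluation.** A fixed policy induces a Markov chain with stationary law $\mu$ and mean reward $r(\cdot)$. Its value function solves $V(s)=r(s)+\gamma\,\mathbb E[V(s')\mid s]$. Write $H=1/(1-\gamma)$. We observe i.i.d. triples $(s_t,s_t',r_t)$, $t\le T$, with $s_t\sim\mu$. Given features $\phi$, the parameter $\theta^\star$ solves $A\theta=b$, where
$$A=\mathbb E[\phi(s)(\phi(s)-\gamma\phi(s'))^\top],\qquad b=\mathbb E[\phi(s)r(s)].$$

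**TD learning.** Starting from $\theta_0=0$, TD with stepsize $\eta$ computes
$$\theta_t=\theta_{t-1}+\eta\,\phi(s_t)\big(r_t+\gamma\phi(s_t')^\top\theta_{t-1}-\phi(s_t)^\top\theta_{t-1}\big).$$

**Streaming algorithms.** An algorithm with $S$ bits of memory has at most $2^S$ states. Its next state is any measurable function of the time, the current state, the current sample and an independent random string. Its output is a function of the final state and the string. Computation within a step is unrestricted, and samples are read exactly.

**The layered family.** Fix an integer $n$ and $\gamma\in[1/2,1)$. Put
$$\ell=\lceil H\log n\rceil,\qquad d=n\ell,\qquad \sigma=\ell^{-2},$$
and assume $48\le\ell\le n$ throughout. A state is a pair $(j,x)$, where $j\in\{0,\dots,\ell-1\}$ is a layer and $x$ is a unit vector in $\mathbb R^n$. We split $\theta\in\mathbb R^d$ into blocks $\theta^{[0]},\dots,\theta^{[\ell-1]}$. The feature $\phi(j,x)$ has $x$ in block $j$ and zeros elsewhere.

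The dynamics are given by $U=(U_1,\dots,U_{\ell-1})\in SO(n)^{\ell-1}$. From $(j-1,x)$ the chain moves to $(j,x')$, where
$$x'=\frac{U_jx+\sigma z}{|U_jx+\sigma z|},\qquad z\sim\mathcal N(0,I_n/n).$$
From the last layer it restarts at a uniform state of layer $0$. The stationary law is uniform, so the feature covariance is $I/d$.

By symmetry, $\mathbb E[\phi(s')\mid s]=\rho\,\mathcal U\phi(s)$. Here $\rho$ is a constant close to $1$, and $\mathcal U$ sends block $j-1$ to block $j$ through $U_j$ and annihilates the last block. With $\beta=\gamma\rho$ we have $A=(I-\beta\,\mathcal U^\top)/d$. The observed rewards are
$$r_t=\phi(s_t)^\top(I-\beta\,\mathcal U^\top)\theta^\star+H^{-1/2}\xi_t,\qquad \xi_t\sim\mathcal N(0,1).$$
Then $V(s)=\phi(s)^\top\theta^\star$ exactly.

Let $\mathscr M$ be the set of instances $(U,\theta^\star)$ with $|\theta^\star|\le2\sqrt d$. The target is
$$V(s_0)=e_1^\top\theta^\star,\qquad s_0=(0,e_1).$$
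It is both the value of one state and one coordinate of $\theta^\star$. Our algorithms treat a restart as the end of an episode and replace $\phi(s')$ by $0$ there. This does not change $A$ or $b$.

**Honest intervals.** A random set $\mathcal C\subset\mathbb R$ is *honest* at level $1-\delta$ if it contains $V(s_0)$ with probability at least $1-\delta$ on every instance in $\mathscr M$ (Li, 1989). We write $\mathbb E_\theta$ for expectation when $\theta^\star=\theta$ is fixed and $U$ is drawn from Haar measure.

## 3 Results

By Lemma A.1, the usual sandwich covariance $\Lambda^\star$ of averaged TD satisfies $\Lambda^\star_{11}\le2d$ on all of $\mathscr M$. Asymptotic theory therefore suggests intervals of length $O(\sqrt{d/T})$.

### 3.1 A lower bound under subquadratic memory

**Theorem 3.1.** *Fix $\alpha\in(0,1)$. There are $c>0$ and $d_0$, depending only on $\alpha$, with the following property. Suppose that*
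$$d\ge d_0,\qquad \tfrac12\le\gamma\le1-d^{-c},\qquad S\le d^{2-\alpha},\qquad T\le\frac{c\,d\log d}{1-\gamma}.$$
*Then there is a map $U\mapsto\vartheta(U)\in\mathbb R^d$, with $e_1^\top\vartheta=1$ and $|\vartheta|\le d^{1/100}$, for which the following holds. Take any algorithm with $S$ bits of memory, any $\theta^\circ$ with $|\theta^\circ|\le\sqrt d$, and any $h$ with $|h|\le d^{\alpha/12}$. For Haar $U$, the laws of the output on the instances*
$$(U,\theta^\circ)\qquad\text{and}\qquad\big(U,\ \theta^\circ+h\,\vartheta(U)\big)$$
*are within total variation distance $d^{-c}$.*

**Corollary 3.2.** *Under the same conditions, the following hold for every algorithm with $S$ bits of memory.*

*(i) If its output $\mathcal C$ is honest at level $1-\delta$, then for every $|\theta^\circ|\le\sqrt d$,*
$$\mathbb E_{\theta^\circ}[\mathrm{length}(\mathcal C)]\ge2(1-\delta-d^{-c})\,d^{\alpha/12}.$$

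*(ii) If its output is an estimate $\widehat V$, then for every $w>0$ some instance in $\mathscr M$ has*
$$\mathbb P\big(|\widehat V-V(s_0)|\le w\big)\le w\,d^{-\alpha/12}+d^{-c}.$$

Part (i) holds for each $\theta^\circ$ separately, and the algorithm may depend on $\theta^\circ$. Thus even verifying one coordinate of a correct guess is hard.

**On the proof.** Let $v_0=e_1$ and $v_j=U_jv_{j-1}$. We perturb the reward in one distant layer $K$, in the direction $v_K$. An integration by parts converts this into a perturbation of the transition matrix halfway along the chain. Its direction is the tensor product of two unit vectors, one propagated from each end. A memory of $S$ bits keeps Fisher information about only $O(S)$ of the $n^2$ matrix directions, so the algorithm would have to locate those vectors.

Proposition B.1 shows that it cannot. The difficulty is that $T$ may be much larger than $d$, so the stream determines every $U_j$ many times over.

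**Comparison with Wu, Li, Wei and Rinaldo (2024).** Their coverage guarantee has a remainder that depends on the problem and vanishes as $T\to\infty$, and our result is consistent with it. Corollary 3.2(ii) shows how long any such guarantee must wait. Take an interval of half-width $O(\sqrt{d/T})$, with $T\geq d$, centered at any low-memory estimate. Its worst-case coverage is close to zero until $T$ has order $\log d/(\lambda_0(1-\gamma))$, where $\lambda_0=1/d$ is the smallest eigenvalue of the feature covariance. This is so for every stepsize schedule and averaging scheme, and even when $\Lambda^\star$ is known.

Belomestny et al. (2026) also prove lower bounds on the sample size needed for inference. Theirs concern averaged stochastic gradient descent specifically.

**Comparison with memory lower bounds.** Following Raz (2016), Sharan, Sidford and Valiant (2019) showed that low-memory regression needs $\Omega(d\log\log(1/\epsilon))$ samples to reach a very small error $\epsilon$. OpenAI (2026) obtained $\Omega(d\log(1/\epsilon))$. These bounds concern the whole parameter vector, and give at most $\Omega(d)$ at constant accuracy. Other results treat detection of correlations (Dagan and Shamir, 2018), one pass over a finite data set (Dagan et al., 2019), and optimization oracles (Marsden et al., 2022; Blanchard, 2024; Menart et al., 2026). We know of no earlier result in which a memory limit separates estimation from inference.

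### 3.2 Point estimation with linear memory

**Theorem 3.3.** *Let $T\ge d$ and run TD with $\eta=\sqrt{d/T}$. For every $\theta^\circ\in[-1,1]^d$, the average $\bar\theta_T=T^{-1}\sum_{t=1}^T\theta_t$ satisfies*
$$\mathbb E_{\theta^\circ}\big(e_1^\top\bar\theta_T-V(s_0)\big)^2\le C\sqrt{d/T}.$$

The bound does not involve $\gamma$. It is taken over the same instances as Corollary 3.2(i). On these instances TD is accurate long before any low-memory procedure can certify that it is.

### 3.3 Statistical inference

Let $\Phi_j$, $\Phi_j'$ and $\mathbf r_j$ have as rows the vectors $x_t$, the vectors $x_t'$ and the rewards of the transitions that start in layer $j$. Let $\widehat\tau=\min_j\lambda_{\min}(\Phi_j^\top\Phi_j)$. Least-squares TD (Bradtke and Barto, 1996) takes the form
$$\widehat\theta^{[j]}=\Phi_j^{+}\big(\mathbf r_j+\gamma\Phi_j'\widehat\theta^{[j+1]}\big),\qquad\widehat\theta^{[\ell]}=0,$$
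where $\Phi_j^+$ is the pseudoinverse. It can be computed from $O(n^2\ell)$ running sums.

**Theorem 3.4.** *Let $\mathcal C=e_1^\top\widehat\theta\pm\sqrt{2/(\delta\widehat\tau)}$ if $\widehat\tau\ge1$, and let $\mathcal C=[-2\sqrt d,2\sqrt d]$ otherwise. Then $\mathcal C$ is honest at level $1-\delta$ for every $T$. If $T\ge Cd$, its expected length is at most $C\sqrt{d/(\delta T)}$ on every instance in $\mathscr M$.*

**Theorem 3.5.** *Let $T\ge4dH\log d$ be even. Run TD with $\eta=1$, and let $\widetilde\theta$ be the average of the last $T/2$ iterates. Then $e_1^\top\widetilde\theta\pm C\sqrt{dH/(\delta T)}$ is honest at level $1-\delta$.*

For fixed $\delta$, the interval of Theorem 3.5 has length $O(1/\sqrt{\log d})$. So the sample size in Theorem 3.1 is tight up to a constant.

**Comparison with nonparametric inference.** In nonparametric problems, honest intervals can be much longer than the error of an adaptive estimator (Low, 1997). There the data lack the necessary information. Here Theorem 3.4 shows that the data contain it, and the gap is due to memory alone.

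## 4 Discussion

On the layered family, a short honest interval for one value needs either nearly quadratic memory or order $d\log d/(1-\gamma)$ transitions. An equally accurate point estimate needs neither.

Several questions remain. We have not optimized the exponent $\alpha/12$, and the proof covers horizons only up to $d^c$ for a small $c$. The trade-off when $d^2/S$ is comparable to a power of the horizon is not determined here. Finally, the proof uses independent transitions. Along one trajectory, multi-step returns cross many layers at once, so that setting would need a different construction.

## References

- Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21.
- Belomestny, D., Naumov, A. and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
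- Blanchard, M. (2024). Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.
- Bradtke, S. and Barto, A. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning* 22.
- Butyrin, B., Moulines, E., Naumov, A., Samsonov, S., Shao, Q.-M. and Zhang, Z.-S. (2025). Improved central limit theorem and bootstrap approximations for linear stochastic approximation. arXiv:2510.12375.
- Butyrin, B., Moulines, E., Naumov, A. and Samsonov, S. (2026). Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation. arXiv:2611.15442.
- Cai, Z.-J., Yang, J.-C. and Zhang, Z.-S. (2026). Improved Berry–Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022.
- Dagan, Y., Kur, G. and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. *COLT*.
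- Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.
- Dinur, I. (2024). Time-space lower bounds for bounded-error computation in the random-query model. *SODA*.
- Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *JRSS B* 86.
- Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.
- Low, M. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.
- Marsden, A., Sharan, V., Sidford, A. and Valiant, G. (2022). Efficient convex optimization requires superlinear memory. *COLT*.
- Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- Menart, M., Nikolov, A. and Shamir, O. (2026). Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.
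- Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.* 22.
- OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.
- Perelomov, A. and Popov, V. (1968). Casimir operators for semisimple Lie groups. *Math. USSR Izv.* 2.
- Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
- Pratt, J. (1961). Length of confidence intervals. *JASA* 56.
- Raz, R. (2016). Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*.
- Samsonov, S., Moulines, E., Shao, Q.-M., Zhang, Z.-S. and Naumov, A. (2024). Gaussian approximation and multiplier bootstrap for Polyak–Ruppert averaged linear stochastic approximation with applications to TD learning. *NeurIPS*.
- Sharan, V., Sidford, A. and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.
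- Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15.
- Sutton, R. (1988). Learning to predict by the methods of temporal differences. *Machine Learning* 3.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wu, W., Li, G., Wei, Y. and Rinaldo, A. (2024). Statistical inference for policy evaluation with temporal difference learning. arXiv:2410.16106.
- Wu, W., Wei, Y. and Rinaldo, A. (2025). Uncertainty quantification for Markov chain induced martingales with application to temporal difference learning. arXiv:2502.13822.

# Supplementary Materials

## A Preliminaries

### A.1 Facts about the layered family

**Lemma A.1.** *We have $1-12\sigma^2\le\rho\le1$. On $\mathscr M$, the residual $\varepsilon=r+\gamma\phi(s')^\top\theta^\star-\phi(s)^\top\theta^\star$ equals $H^{-1/2}\xi+\varepsilon'$, where $\mathbb E[\varepsilon'\mid s]=0$ and $\mathbb E[\varepsilon'^2\mid s]\le H^{-2}$.*

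*Proof.* Let $y=U_jx+\sigma z$ and $c_0^2=1+\sigma^2$. For a unit vector $u$,
$$|u^\top x'-u^\top U_jx/c_0|\le\big||y|^2-c_0^2\big|+\sigma|u^\top z|.$$
The two terms have second moments $(4\sigma^2+2\sigma^4)/n$ and $\sigma^2/n$. Hence $\mathrm{Cov}(x'\mid x)\preceq12\sigma^2I/n$. Taking traces gives $1-\rho^2\le12\sigma^2$. Comparing the density of $y$ at opposite points gives $\rho\ge0$.

Finally, $\varepsilon'=\gamma(x'-\rho U_jx)^\top\theta^{\star[j]}$, and $\varepsilon'=0$ at a restart. Its conditional variance is at most $48\sigma^2\ell\le H^{-2}$. ∎

In particular, $\Gamma=\mathbb E[\varepsilon^2\phi\phi^\top]\preceq2I/(dH)$. Also $|A^{-\top}e_1|^2=d^2\sum_{j<\ell}\beta^{2j}\le d^2H$. So $\Lambda^\star=A^{-1}\Gamma A^{-\top}$ has $\Lambda^\star_{11}\le2d$.

### A.2 Gaussian channels

Part (iii) below is a form of the Fisher information bound of Barnes et al. (2020).

**Lemma A.2.** *Let $Z$ be a standard Gaussian vector and $\mu$ a fixed vector.*

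*(i) If $\|M\|\le1$, a sample from $\mathcal N(M\mu,I)$ can be generated from $\mu+Z$ without knowing $\mu$.*

*(ii) For bounded vector-valued $f$, the $i$-th derivative of $\mu\mapsto\mathbb Ef(\mu+Z)$ has squared Euclidean norm at most $i!\,\mathbb E|f(\mu+Z)|^2$.*

*(iii) Let $w$ be a randomized function of $\mu+Z$ that takes each of its values with probability at least $e^{-B}$. Then $\bar Z=\mathbb E[Z\mid w]$ is the gradient of $\log\mathbb P(w)$ in $\mu$. Moreover, $|\bar Z|^2\le2B$ and $\mathbb E\bar Z\bar Z^\top\preceq I$.*

*Proof.* For (i), apply $M$ and add independent Gaussian noise with covariance $I-MM^\top$. Part (ii) is Bessel's inequality for Hermite polynomials.

For (iii), the gradient formula follows by differentiating the Gaussian density. Jensen's inequality gives $e^{\langle u,\bar Z\rangle}\le e^{B+|u|^2/2}$ for all $u$, and we take $u=\bar Z$. The last claim is again Jensen's inequality. ∎

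### A.3 Calculus on the rotation group

Let $E_{ab}=e_ae_b^\top-e_be_a^\top$. Direct computation gives, for any matrix $M$ and vector $x$,
$$\sum_{a<b}E_{ab}^2=-(n-1)I,\qquad\sum_b(ME_{ab}x)_b=\big(M^\top x-\mathsf{Tr}(M)x\big)_a.\tag{A.1}$$

Let $f$ be a smooth array-valued function on $SO(n)^k$, and let $\Omega$ be skew-symmetric. Define $R^j_\Omega f$ as the derivative at $s=0$ when $U_j$ is replaced by $U_je^{s\Omega}$. Define $L^j_\Omega f$ in the same way with $e^{s\Omega}U_j$. Put
$$R^j_{ab}=R^j_{E_{ab}},\qquad\nabla f=\big(n^{-1/2}L^j_{E_{ab}}f\big)_{j\le k,\ a<b}.$$
We use the following standard facts.

- Each $R^j_{ab}$ is skew-adjoint for Haar measure. It commutes with $\nabla$, and with $R^i_\Omega$ for $i\ne j$.
- $\sum_{a<b}|R^j_{ab}f|^2\le n|\nabla f|^2$.
- $[R^j_{ab},R^j_{bc}]=R^j_{ac}$ for distinct $a,b,c$. Fields with equal or disjoint index pairs commute.

A *word of length $L$* is a product of at most $L$ factors $U_j$ or $U_j^\top$ and any number of contractions that do not depend on $U$. For a fixed array $x$, (A.1) gives $|\nabla^i(U_jx)|\le|x|$, and likewise for $U_j^\top$. By the Leibniz rule and induction on $L$, every such word $\mathcal W$ satisfies
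$$|\nabla^r(\mathcal Wf)-\mathcal W\nabla^rf|\le\sum_{i=1}^r\binom riL^i|\nabla^{r-i}f|.\tag{A.2}$$

**Lemma A.3.** *Let $\pi$ be a smooth positive density on $SO(n)^k$ with $|\nabla\log\pi|\le\Theta$. For every $j$ and every smooth array $D=(D_{ab})$ with vector entries,*
$$\Big\|\sum_{a,b}R^j_{ab}D_{ab}\Big\|_{L^2(\pi)}\le C\sqrt n\,\big((1+\Theta)\|D\|_{L^2(\pi)}+\|\nabla D\|_{L^2(\pi)}\big).$$

*Proof.* After antisymmetrizing $D$, we may sum over pairs $\iota=(a<b)$. For Haar measure, two integrations by parts give
$$\Big\|\sum_\iota R_\iota D_\iota\Big\|_{L^2}^2=\sum_{\iota,\iota'}\langle R_{\iota'}D_\iota,R_\iota D_{\iota'}\rangle-\sum_{\iota,\iota'}\langle D_\iota,[R_\iota,R_{\iota'}]D_{\iota'}\rangle.$$
The first sum is at most $n\|\nabla D\|_{L^2}^2$.

For each $\iota$, fewer than $2n$ commutators are nonzero. Each of them equals $\pm R_{\iota''}$, and the map $(\iota,\iota')\mapsto(\iota',\iota'')$ is injective. By Cauchy–Schwarz, the second sum has absolute value at most $\sqrt2\,n\|D\|_{L^2}\|\nabla D\|_{L^2}$.

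For general $\pi$, apply the Haar bound to $\sqrt\pi D$ and use
$$\sqrt\pi\sum_\iota R_\iota D_\iota=\sum_\iota R_\iota(\sqrt\pi D_\iota)-\tfrac12\sqrt\pi\sum_\iota(R_\iota\log\pi)D_\iota.\qquad∎$$

### A.4 Concentration inequalities

Let $f$ be $1$-Lipschitz on $SO(n)$ in the Frobenius norm. Under Haar measure, $\mathbb P(|f-\mathbb Ef|\ge s)\le2e^{-ns^2/C}$ (Meckes, 2019, Theorem 5.17).

**Lemma A.4.** *Let $P$ be a uniformly random orthogonal projection of rank $pn$, where $p\le1/2$. Put $J=(pI-P)/(1-p)$.*

*(i) For every random array $f$, $|\mathbb E[J\otimes f]|^2\le Cn^{-1}\mathbb E|f|^2$.*

*(ii) Under any law for $P$ with density at most $e^B$, where $B\ge1$, every fixed matrix $M$ satisfies $\mathbb E\langle M,J\rangle^2\le CB|M|^2/n$.*

*Proof.* Write $P=OP_0O^\top$ with $O$ Haar. Then $\langle M,J\rangle$ is centered and $4|M|$-Lipschitz in $O$. Hence $\mathbb E\exp\big(n\langle M,J\rangle^2/(C|M|^2)\big)\le2$. Part (ii) follows from Jensen's inequality. Part (i) follows from the variance bound by duality, one entry of $f$ at a time. ∎

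## B Proof of main results

### B.1 Proof of Theorem 3.1

Fix an integer $m$ with $p=m/n\le1/4$, and fix $\nu\in(0,1)$. A *view* of $U_j$ is a pair
$$(X,Y),\qquad Y=\sqrt{1-\nu^2}\,U_jX+\nu Z,$$
where $X$ and $Z$ are independent standard Gaussian $n\times m$ matrices. If $(X,Y)$ is a view of $U_j$, then $(Y,X)$ is a view of $U_j^\top$.

A *block algorithm* starts in a fixed state $w_0$. In round $t$ it receives a fresh view of every matrix and moves to a random state $w_t$ in a finite set. All its transition probabilities must be at least $e^{-B}$.

**Proposition B.1.** *Let $v_0$ be a unit vector, let $v_j=U_jv_{j-1}$, and let $B\ge n$. Suppose $(U_1,\dots,U_k)$ has density proportional to $\exp\langle y,v_k\rangle$ with respect to Haar measure. Run a block algorithm for $N-1$ rounds. Let $\Pi$, with $0\preceq\Pi\preceq I_n$, be any function of $w_{N-1}$ and the views of round $N$. Then*
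$$\mathbb E\,v_k^\top\Pi v_k\le C\Big(\frac{kN}{\nu}\Big)^{12}\,\frac{\|\mathsf{Tr}\,\Pi\|_{L^2}+\sqrt B+|y|}{n}+\big(2^N(2p)^k\big)^{1/2}.$$

The proof is in Appendix C. Hiding a perturbation at an unreached link of a chain is in the spirit of pointer chasing (Nisan and Wigderson, 1993), and of the influence argument of Dinur (2024) for random queries.

**Step 1: parameters.** We may take $S=\lceil d^{2-\alpha}\rceil$. Put $B=2S$, $\nu=\ell^{-3}$ and $\lambda_1=d^{\alpha/11}$. Cut the stream into $N\le1+3T/(pd)$ blocks of at most $m\ell/2$ samples. Put
$$k=N+\Big\lceil\frac{2\log n}{\log(1/(2p))}\Big\rceil,\qquad K=2k+1.$$
Then $2^N(2p)^k\le n^{-2}$.

First take $m=\lfloor p_0n\rfloor$ for a small constant $p_0=p_0(\alpha)$. Then take $c$ small and $d_0$ large. These choices ensure
$$K\le\frac{\alpha}{1000}H\log d,\qquad K\le\ell-2,\qquad\ell\le d^{2c},\qquad n\le B\le n^2.$$
Lemma A.1 gives $\beta^{-1}\le e^{3/H}$, so $\beta^{-K}\le d^{3\alpha/1000}$.

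Let $v_0=e_1$. Define $\vartheta^{[j]}=\beta^{-j}v_j$ for $j\le K$, and $\vartheta^{[j]}=0$ for $j>K$. Then $e_1^\top\vartheta=1$ and $|\vartheta|\le\sqrt\ell\,\beta^{-K}\le d^{1/100}$.

The vector $(I-\beta\,\mathcal U^\top)\vartheta$ equals $\beta^{-K}v_K$ in block $K$ and vanishes elsewhere. So the two instances differ only by an extra mean reward $h\beta^{-K}x^\top v_K$ at the states $(K,x)$. For small $c$ and large $d$,
$$5\sqrt{HN}\,|h|\,\beta^{-K}\le\lambda_1.\tag{B.1}$$

**Step 2: reduction to a block algorithm.** Fix the algorithm's random string, the matrices $U_j$ with $j>K$, and an event for the output, which we call acceptance. For $\lambda\in[0,\lambda_1]$, let $\mathbb P_\lambda$ be the law under which $U_1,\dots,U_K$ are Haar and $g\sim\mathcal N(\lambda v_K,I_n)$. We build a block algorithm with free access to $g$. It simulates the first instance when $\lambda=0$ and the second when $\lambda=\lambda_1$.

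By Lemma A.2(i), $g$ yields vectors $g_1,\dots,g_N$ that are i.i.d. $\mathcal N(\lambda v_K/\sqrt N,I_n)$ given $U$. The auxiliary noise used here is independent of $(g,U)$, and it is held fixed in Steps 3 to 5.

In round $t$, draw the layers of the samples in block $t$. For a transition from layer $j-1$ with $j\le K$, take as starting vector $x$ the next unused column of the matrix $X$ in the view of $U_j$, normalized. For the other layers, draw a Gaussian $n\times m$ matrix internally and use it in the same way. Abort if any of the following occurs:

- some layer is drawn more than $m$ times;
- some column has squared norm below $n/2$;
- the Gaussian matrix used for layer $K$ has spectral norm above $3\sqrt n$.

These events do not involve $U$ or $g$. Their total probability is at most $e^{-c'n}$, for some $c'=c'(\alpha)>0$. If none occurs, the samples are completed as follows.

*From layer $j-1$, where $j\le K$.* It suffices to observe $(\sqrt n/\sigma)U_jx$ and $\sqrt H\beta\langle\theta^{\circ[j]},U_jx\rangle$ in standard Gaussian noise. This linear function of $U_jx$ has squared norm at most $n\ell^4+Hd\le2n\ell^4$. The matching column of $Y$ shows $U_jx$ in standard noise, with squared gain at least $n\ell^6/4$. So Lemma A.2(i) applies.

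*From layer $K$.* Only the extra reward is unknown. The matrix of starting vectors has spectral norm at most $5$. By (B.1) and Lemma A.2(i), the noisy extra rewards can be generated from $g_t$.

*From later layers.* Everything needed is known.

Feed these samples to the streaming algorithm. At the end of each round, with probability $e^{-S}$, replace its state by a uniformly random one. All transition probabilities are now at least $e^{-B}$. The acceptance probability changes by at most $Ne^{-S}$.

**Step 3: moving the perturbation to the middle layer.** Let $\mathrm{acc}(g,U)$ be the conditional acceptance probability, and let $F(\lambda)=\mathbb E_\lambda\,\mathrm{acc}$. Put
$$U_*=U_{k+1},\qquad v=v_k,\qquad v'=U_{k+2}^\top\cdots U_K^\top\,g/|g|,$$
$$\Psi=\langle g,v_K\rangle=|g|\,v'^\top U_*v.$$
Since $d\mathbb P_\lambda/d\mathbb P_0=e^{\lambda\Psi-\lambda^2/2}$, we have $F'(\lambda)=\mathbb E_\lambda[\mathrm{acc}\cdot(\Psi-\lambda)]$.

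Write $R=R^{k+1}$. By (A.1), $\sum_{a<b}R_{ab}^2\Psi=-(n-1)\Psi$. The matrix with entries $R_{ab}\Psi$ is
$$\Omega=|g|\big(U_*^\top v'v^\top-vv'^\top U_*\big),\qquad\text{and}\qquad\sum_{a<b}\Omega_{ab}^2=|g|^2-\Psi^2.$$
Integration by parts in $U_*$ gives
$$F'(\lambda)=\frac{\mathbb E_\lambda[R_\Omega\,\mathrm{acc}]}{n-1}+\lambda\,\mathbb E_\lambda\Big[\mathrm{acc}\cdot\Big(\frac{|g|^2-\Psi^2}{n-1}-1\Big)\Big].\tag{B.2}$$
Under $\mathbb P_\lambda$, the variable $|g|^2-\Psi^2$ is $\chi^2_{n-1}$. So the second term has absolute value at most $C\lambda/\sqrt n$.

**Step 4: Fisher information.** Let $X_{t*}$ and $Z_{t*}$ be the matrices $X$ and $Z$ in the round-$t$ view of $U_*$. Differentiating the Gaussian likelihood gives
$$R_\Omega\,\mathrm{acc}=\frac{\sqrt{1-\nu^2}}{\nu}\sum_{t=1}^N\mathbb E\big[\mathbf 1_{\rm accept}\,\langle Z_{t*},U_*\Omega X_{t*}\rangle\,\big|\,g,U\big].$$

Let $\mathcal G_t$ be generated by $g$, $U$, $w_{t-1}$, $X_{t*}$ and the round-$t$ views of the other matrices. Given $\mathcal G_t$ and $w_t$, acceptance is independent of $Z_{t*}$. So we may replace $Z_{t*}$ by $\bar Z_t=\mathbb E[Z_{t*}\mid\mathcal G_t,w_t]$.

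By Lemma A.2(iii), the operator $\mathcal I_t=\mathbb E[\bar Z_t\otimes\bar Z_t\mid\mathcal G_t]$ satisfies $0\preceq\mathcal I_t\preceq I$ and $\mathsf{Tr}\,\mathcal I_t\le2B$. It is a function of $g$, $U_*$, $w_{t-1}$, $X_{t*}$ and the other views. In particular, it involves the other matrices $U_j$ only through their views and $w_{t-1}$.

On $n\times n$ matrices, define the contraction
$$\mathcal L_t(M)=\frac{(M-U_*M^\top U_*)X_{t*}}{2\|X_{t*}\|},$$
and put $\mathcal J_t=\mathcal L_t^*\mathcal I_t\mathcal L_t$. Then $0\preceq\mathcal J_t\preceq I$ and $\mathsf{Tr}\,\mathcal J_t\le2B$. Also $U_*\Omega X_{t*}=2|g|\,\|X_{t*}\|\,\mathcal L_t(v'v^\top)$. Since $\mathbb E_\lambda[|g|^2\|X_{t*}\|^2]\le Cn^2$, Cauchy–Schwarz gives
$$\frac{|\mathbb E_\lambda[R_\Omega\,\mathrm{acc}]|}{n-1}\le\frac C\nu\sum_{t=1}^N\Big(\mathbb E_\lambda\big\langle v'\otimes v,\mathcal J_t(v'\otimes v)\big\rangle\Big)^{1/2}.\tag{B.3}$$

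**Step 5: neither vector is located.** Put $\epsilon_0=(\sqrt B+\lambda_1\sqrt n)/n$. Then $1/n\le\epsilon_0\le C\ell\lambda_1d^{-\alpha/2}\le1$.

Let $\Pi'$ be $1/n$ times the partial trace of $\mathcal J_t$ over its second factor. Then $0\preceq\Pi'\preceq I$ and $\mathsf{Tr}\,\Pi'\le2B/n\le2\sqrt B$.

Condition on $g$ and $U_1,\dots,U_{k+1}$. The chain $U_K^\top,\dots,U_{k+2}^\top$, started at $g/|g|$, ends at $v'$. Its law is that of Proposition B.1, with $|y|=\lambda|g|$. The views of the conditioned matrices are now independent internal randomness. We average the transition probabilities and $\Pi'$ over them, which preserves the hypotheses. Apply the proposition with $t$ rounds, and then remove the conditioning. This gives
$$\mathbb E_\lambda\,v'^\top\Pi'v'\le\ell^C\epsilon_0.$$

Next define $\Pi$ by $x^\top\Pi x=\langle v'\otimes x,\mathcal J_t(v'\otimes x)\rangle$. Then $0\preceq\Pi\preceq I$ and $\mathsf{Tr}\,\Pi/n=v'^\top\Pi'v'\in[0,1]$. Hence $\|\mathsf{Tr}\,\Pi\|_{L^2}/n\le\ell^C\epsilon_0^{1/2}$.

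Now condition on $g$ and $U_{k+1},\dots,U_K$, which fixes $v'$. Apply the proposition to $U_1,\dots,U_k$ in the same way. By Jensen's inequality,
$$\mathbb E_\lambda\big\langle v'\otimes v,\mathcal J_t(v'\otimes v)\big\rangle=\mathbb E_\lambda\,v^\top\Pi v\le\ell^C\epsilon_0^{1/2}.$$

With (B.2) and (B.3), this shows $|F'(\lambda)|\le\ell^C\epsilon_0^{1/4}$ on $[0,\lambda_1]$. Therefore
$$|F(\lambda_1)-F(0)|\le\ell^C\lambda_1^{5/4}d^{-\alpha/8}=\ell^Cd^{-\alpha/88}.$$
Add the simulation errors of Step 2. For small $c$ and large $d$, the total is at most $d^{-c}$. The bound is uniform in the acceptance event and in the variables that were held fixed. ∎

### B.2 Proof of Corollary 3.2

Let $h_0=d^{\alpha/12}$. For $|h|\le h_0$, the perturbed instances of Theorem 3.1 lie in $\mathscr M$ and have $V(s_0)=e_1^\top\theta^\circ+h$.

For (i), honesty and Theorem 3.1 show that, when $\theta^\star=\theta^\circ$, the set $\mathcal C$ contains $e_1^\top\theta^\circ+h$ with probability at least $1-\delta-d^{-c}$. Integrate over $h\in[-h_0,h_0]$, as in Pratt (1961).

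For (ii), take $\theta^\circ=0$. When $\theta^\star=0$, the average of $\mathbb P(|\widehat V-h|\le w)$ over $h\in[-h_0,h_0]$ is at most $w/h_0$. Choose $h$ attaining this bound and apply Theorem 3.1. Then choose $U$ for which the probability is at most its Haar average. ∎

### B.3 Proof of Theorems 3.3 and 3.5

**Second moments.** Let $\Delta_t=\theta_t-\theta^\star$ and $m_t=\max_j\mathbb E|\Delta_t^{[j]}|^2/n$. A sample from layer $j$ changes only block $j$. For $\eta\le1$, convexity shows that the squared norm of that block increases by at most
$$\eta\Big(\big(\gamma x'^\top\Delta^{[j+1]}+\varepsilon\big)^2-\big(x^\top\Delta^{[j]}\big)^2\Big),$$
where $\Delta^{[\ell]}=0$.

Use Lemma A.1 and the inequality $(\gamma a+b)^2\le\gamma a^2+Hb^2$. They show that the first square has mean at most $\gamma m_{t-1}+2/H$. Hence
$$m_t\le\Big(1-\frac\eta{dH}\Big)m_{t-1}+\frac{2\eta}{dH},\qquad\text{so}\qquad m_t\le m_0e^{-\eta t/(dH)}+2.\tag{B.4}$$

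**Decomposition.** Write $\Delta_t=(I-\eta A)\Delta_{t-1}+\eta\zeta_t$, where the $\zeta_t$ are martingale differences. Both $x$ and $x'$ are uniform on the sphere, where $\mathbb E(u^\top x)^4\le3|u|^4/n^2$. Apply Cauchy–Schwarz within each layer. For every fixed $q$, this gives
$$\mathbb E(q^\top\zeta_t)^2\le C(1+m_{t-1})|q|^2/d.$$

For an index set $\mathcal T\subset\{1,\dots,T\}$, put $q_t=\sum_{i\ge0:\,t+i\in\mathcal T}(I-\eta A^\top)^ie_1$. For fixed $U$,
$$\mathbb E\Big(\sum_{t\in\mathcal T}e_1^\top\Delta_t\Big)^2\le(q_0^\top\theta^\star)^2+\frac{C\eta^2}{d}\sum_{t=1}^T(1+m_{t-1})|q_t|^2.\tag{B.5}$$

Now $I-\eta A^\top=(1-\eta/d)I+(\eta/d)\beta\,\mathcal U$. So $q_t^{[j]}=c_{tj}\beta^jv_j$, where $c_{tj}$ is a sum of the probabilities $\mathbb P(\mathrm{Bin}(i,\eta/d)=j)$ over at most $T$ values of $i$. Hence $0\le c_{tj}\le d/\eta$ and $\sum_jc_{tj}\le T$. This gives
$$|q_t|^2\le\sum_jc_{tj}^2\le dT/\eta,\qquad|q_t|^2\le d^2H/\eta^2.$$

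**Theorem 3.3.** Take $\mathcal T=\{1,\dots,T\}$. Here $m_0\le1$, so $m_t\le3$. For Haar $U$, the vectors $v_1,v_2,\dots$ are independent and uniform. Therefore $\mathbb E(q_0^\top\theta^\circ)^2\le\sum_jc_{0j}^2\le dT/\eta$. Dividing (B.5) by $T^2$ bounds the mean squared error by $d/(\eta T)+C\eta$. ∎

**Theorem 3.5.** Take $\eta=1$ and $\mathcal T=\{T/2+1,\dots,T\}$. Here $m_0\le4\ell$.

For $t\le T/4$, the bound $\|I-A\|\le1-1/(dH)$ gives $|q_t|\le dHe^{-T/(4dH)}\le H$. For $t>T/4$, (B.4) gives $m_{t-1}\le C$, and we use $|q_t|^2\le d^2H$. By (B.5), the mean squared error is at most $CdH/T$ on every instance. Chebyshev's inequality completes the proof. ∎

### B.4 Proof of Theorem 3.4

Condition on all starting states, and suppose $\widehat\tau\ge1$. Let $\boldsymbol\varepsilon_j$ be the vector of residuals of the transitions from layer $j$. Define $z_0=e_1$ and $z_{j+1}=\Phi_j'^\top(\Phi_j^+)^\top z_j$. Unrolling the recursion for $\widehat\theta$ gives
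$$e_1^\top(\widehat\theta-\theta^\star)=\sum_{j<\ell}\gamma^jz_j^\top\Phi_j^+\boldsymbol\varepsilon_j.$$
The vector $z_j$ depends only on transitions from layers below $j$. So the terms are martingale differences in $j$. Also
$$\mathbb E\big[|z_{j+1}|^2\,\big|\,z_j\big]=\rho^2|z_j|^2+(1-\rho^2)\,|(\Phi_j^+)^\top z_j|^2\le|z_j|^2.$$
By Lemma A.1, the conditional mean squared error is at most $\sum_j2\gamma^{2j}/(H\widehat\tau)\le2/\widehat\tau$. Chebyshev's inequality gives honesty.

For the length, we use the following fact (Vershynin, 2018, Theorem 4.6.1). A matrix with $M$ independent rows, uniform on the sphere of radius $\sqrt n$, has least singular value at least $\sqrt M-C(\sqrt n+s)$ with probability at least $1-2e^{-s^2}$.

Let $T\ge Cd$. Combining this fact with a Chernoff bound for the layer counts gives $\widehat\tau\ge T/(8d)$, except with probability $3\ell e^{-T/(C\ell)}$. Since $T/\ell\ge n\ge\ell$, the exceptional event contributes at most $C\sqrt{d/(\delta T)}$ to the expected length. ∎

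### B.5 Finite precision

For TD, round each iterate without bias to a grid of mesh $(dT)^{-10}$. Stop if a coordinate exceeds $(dT)^{10}$, and clip the output to $[-2\sqrt d,2\sqrt d]$. Rounding adds a negligible martingale term to (B.4) and (B.5). Stopping has negligible probability, by (B.4) and Markov's inequality. So $O(d\log(dT))$ bits suffice.

For least-squares TD with $\widehat\tau\ge1$, each of the $\ell$ steps magnifies rounding errors by at most $(dT)^C$. So $O(\ell\log(dT))$ bits per running sum suffice, which is $O(d^2\log(dT))$ bits in all. One widens the interval by $1/T$ and returns the trivial interval on overflow.

## C Proof of the supporting proposition

We prove Proposition B.1. The argument pairs a forward process with a backward one. The forward process is the residual of a randomized block Kaczmarz iteration (cf. Strohmer and Vershynin, 2009), and it stays close to the chain $(v_j)$ far from its start. The backward process carries the test function $\Pi v_k$ to time $0$, where an integration by parts shows that the pairing is small.

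**Step 1: norms.** Condition every matrix $X$ on $\|X\|\le3\sqrt n$. This changes the expectation by at most $kNe^{-n/2}$, and the column span of each $X$ remains uniform. We may assume $|y|\le n$, since otherwise the claim is trivial.

Let $X_t$ and $Y_t$ collect the matrices of round $t$, and put $w_N=(w_{N-1},X_N,Y_N)$. For functions of $U$, the $X_t$ and the $w_t$, the symbol $\nabla$ denotes the derivative in $U$ with the other arguments fixed. Let $\kappa=(C_1kN/\nu)^4$, for a large universal constant $C_1$. For $r\le2N$, define
$$\|f\|_r=\max_{i\le r}\ \kappa^{-i}\big(\mathbb E|\nabla^if|^2\big)^{1/2}.$$
The expectation is under the joint law of $U$ and the run of the algorithm.

Write $\mathcal N_tf=\mathbb E[f\mid w_{t-1},X_t,U]$, and write $\mathbb E_X$ for the average over $X_t$. The operator $\mathbb E_X$ commutes with $\nabla$ and does not increase $\|\cdot\|_r$.

**Step 2: three estimates.** First, by (A.2), every word of length $3k$ satisfies
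$$\|\mathcal Wf\|_r\le2\|f\|_r.\tag{C.1}$$

Second, every smooth function $f$ of $(w_{t-1},X_t,w_t,U)$ satisfies
$$\|\mathcal N_tf\|_r\le\Big(1+\frac1{3N}\Big)\|f\|_r.\tag{C.2}$$
To see this, note that $Y_t/\nu$ is a standard Gaussian array shifted by $\mu=(\mu_j)$, where $\mu_j=\nu^{-1}\sqrt{1-\nu^2}\,U_jX_{t,j}$. For a fixed array $G=(G_j)$,
$$|\nabla\langle G,\mu\rangle|^2\le\frac2n\sum_j|G_j\mu_j^\top|^2\le\frac{25}{\nu^2}|G|^2.$$
The same bound holds for $\nabla^i\langle G,\mu\rangle$ with any $i\geq 1$: move all generators but one onto $G$, and use (A.1).

The chain rule writes the $i$-th derivative of a function of $\mu$ as a sum over at most $i^i$ set partitions. By Lemma A.2(ii) and the Leibniz rule,
$$|\nabla^r\mathcal N_tf|\le\sum_{i=0}^r\binom ri\Big(\frac{5r^2}{\nu}\Big)^i\big(\mathcal N_t|\nabla^{r-i}f|^2\big)^{1/2}.$$
This implies (C.2), by the choice of $\kappa$.

Third, if the array $D$ does not involve round $N$, then
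$$\Big\|\sum_{a,b}R^j_{ab}D_{ab}\Big\|_{r-1}\le C\kappa\sqrt{nB}\,\|D\|_r.\tag{C.3}$$
Indeed, given $(X_t,w_t)_{t<N}$, the density $\pi$ of $U$ is proportional to
$$e^{\langle y,v_k\rangle}\prod_{t<N}\mathbb P(w_t\mid w_{t-1},X_t,U).$$
By Lemma A.2(iii), $|\nabla\log\pi|\le\sqrt{kn}+5N\sqrt{2B}/\nu\le\kappa\sqrt B$. Now apply Lemma A.3 to each $\nabla^iD$.

**Step 3: the forward process.** In round $t$, let $P_j$ be the projection onto the column span of $X_{t,j}$, and let $Q_j=I-P_j$. Define
$$u_{0,j}=v_{j-1},\qquad u_{t,j}=Q_ju_{t-1,j}+P_jU_{j-1}u_{t,j-1},$$
where the second term is absent for $j=1$. Write this recursion as $u_t=W_tu_{t-1}$.

The two terms are orthogonal, and $P_j$ is independent of the two vectors being projected. So for fixed $u$ and $U$,
$$\mathbb E_X|(W_tu)_j|^2=(1-p)|u_j|^2+p\,\mathbb E_X|(W_tu)_{j-1}|^2.$$
Summing over $j$ gives $\mathbb E_X[W_t^\top W_t]\preceq I$. In particular, $\mathbb E|u_t|^2\le k$.

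The differences $v_{j-1}-u_{t,j}$ obey the same recursion, with second term $P_1v_0$ when $j=1$. Their second moments satisfy
$$\tau_{t,j}=(1-p)\tau_{t-1,j}+p\,\tau_{t,j-1},\qquad\tau_{t,0}=1,\qquad\tau_{0,j}=0\ \ (j\ge1).$$
By induction,
$$\mathbb E|v_{j-1}-u_{t,j}|^2\le2^t(2p)^j.\tag{C.4}$$

The adjoint of $W_t$ is given by $(W_t^\top\varphi)_j=Q_j\psi_j$, where
$$\psi_j=\varphi_j+\sum_{i>j}\mathcal W_{ji}\varphi_i,\qquad\mathcal W_{ji}=U_j^\top P_{j+1}U_{j+1}^\top\cdots U_{i-1}^\top P_i.\tag{C.5}$$

**Step 4: the backward process.** For $\mathbb R^n$-valued $f$, define
$$(\mathsf R_jf)_a=\frac1{n-1}\sum_bR^j_{ab}f_b.$$
This is the matrix of generators of Perelomov and Popov (1968), normalized. It satisfies $|\mathsf R_jf|\le C|\nabla f|$. By (A.1), $\mathsf R_j(U_j^\top x)=U_j^\top x$ whenever $x$ does not depend on $U_j$. On $k$-tuples, let $\mathsf R$ act as $\mathsf R_j$ on component $j$.

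Let $\varphi_N$ have $k$-th component $U_k^\top\Pi v_k$ and all other components zero. For $t=N,\dots,1$, define the following functions of $(w_{t-1},U)$:
$$\chi_{t-1}=\mathbb E_X[W_t^\top\mathcal N_t\varphi_t],\qquad\varphi_{t-1}=\mathsf R\chi_{t-1}.$$

The vector $u_{t-1}$ is determined by $U$ and the earlier rounds. Given these, the law of round $t$ depends only on $(w_{t-1},U)$. So $\mathbb E\langle\varphi_t,u_t\rangle=\mathbb E\langle\chi_{t-1},u_{t-1}\rangle$. Telescoping gives
$$\mathbb E\langle\varphi_N,u_N\rangle=\mathbb E\langle\mathsf R\chi_0,u_0\rangle+\sum_{t=0}^{N-1}\mathbb E\langle(1-\mathsf R)\chi_t,u_t\rangle.\tag{C.6}$$

We also have
$$\|\chi_{t-1}\|_r\le(1+1/N)\|\varphi_t\|_r.\tag{C.7}$$
For the term in which no derivative falls on $W_t$, use $\mathbb E_X[W_t^\top W_t]\preceq I$, which gives $|\mathbb E_X[W_t^\top f]|^2\le\mathbb E_X|f|^2$. By (A.2), the other terms contribute a relative amount of at most $k^2((1+k/\kappa)^{2N}-1)\le1/(3N)$. Combining this with (C.2) proves (C.7).

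**Step 5: the backward process is nearly fixed by $\mathsf R$.** Put $\omega=Ck^2\kappa^2(\sqrt B+\|\mathsf{Tr}\,\Pi\|_{L^2})/n$. We claim that
$$\|(1-\mathsf R)\chi_{t-1}\|_{2t-2}\le\begin{cases}\omega\,\|\chi_t\|_{2t},&t<N,\\ \omega,&t=N.\end{cases}\tag{C.8}$$

Fix $t$ and $j$, and put $r=2t$. Let $\psi=\psi_j$ be given by (C.5) with $\varphi=\varphi_t$. Write $Q=Q_j$ and $J=Q/(1-p)-I$. This $J$ is the matrix of Lemma A.4, and it is a traceless contraction. By (C.1), $\|\psi\|_{r-1}\le Ck\kappa\|\chi_t\|_r$ if $t<N$, and $\|\psi\|_r\le2$ if $t=N$.

The map $\Omega\mapsto Q\Omega Q$ is self-adjoint on skew-symmetric matrices. Hence
$$Q\,\mathsf R_j(Qf)=\frac1{n-1}\sum_{a<b}E_{ab}\,R^j_{QE_{ab}Q}f.$$
The rotations $e^{sQE_{ab}Q}$ fix $X_{t,j}$, so they do not change the law of the view. Therefore *the operator $f\mapsto Q\mathsf R_j(Qf)$ commutes with $\mathcal N_t$.* Now write
$$Q\psi=Q(1-\mathsf R_j)\psi-Q\,\mathsf R_j(J\psi)+\frac{Q\,\mathsf R_j(Q\psi)}{1-p}.$$
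Put $\bar\psi=\mathcal N_t(Q\psi)$, so that $\mathbb E_X\bar\psi=\chi_{t-1,j}$. Applying $\mathbb E_X\mathcal N_t$ to the last display gives
$$(1-\mathsf R_j)\chi_{t-1,j}=\underbrace{\mathbb E_X[J\,\mathsf R_j\bar\psi]}_{I_1}+\mathbb E_X\mathcal N_t\,Q\Big[\underbrace{(1-\mathsf R_j)\psi}_{I_2}-\underbrace{\mathsf R_j(J\psi)}_{I_3}\Big].$$
By (C.2), it suffices to bound $I_1$, $I_2$ and $I_3$.

*Bounding $I_1$.* We have $I_1=(n-1)^{-1}\sum_{a,b}R^j_{ab}D_{ab}$, with $D_{ab}=\mathbb E_X[Je_a\bar\psi_b]$. This array depends only on $(w_{t-1},U)$. Lemma A.4(i), applied to each derivative, gives $\|D\|_{r-1}\le Cn^{-1/2}\|\psi\|_{r-1}$. By (C.3),
$$\|I_1\|_{r-2}\le C\kappa\,\frac{\sqrt B}{n}\,\|\psi\|_{r-1}.$$

*Bounding $I_2$ for $t<N$.* The first term of (C.5) is $\mathsf R_jf$, with $f=\chi_{t,j}$. The commutation relations give
$$(1-\mathsf R_j)\mathsf R_jf=\frac{\mathsf R_jf}{n-1}-\frac1{(n-1)^2}\sum_{b,c}R^j_{bc}D_{bc},\qquad(D_{bc})_a=R^j_{ab}f_c.$$

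The other terms of (C.5) are $\mathcal W_{ji}\mathsf R_if$, with $i>j$ and $f=\chi_{t,i}$. The word $\mathcal W_{ji}$ involves $U_j$ only through its leading factor $U_j^\top$, and it does not involve $U_i$. When $\mathsf R_j$ differentiates the leading factor, it reproduces the term. Hence
$$(1-\mathsf R_j)\mathcal W_{ji}\mathsf R_if=-\frac1{(n-1)^2}\sum_{c,e}R^i_{ce}D_{ce},\qquad(D_{ce})_a=\sum_b(\mathcal W_{ji})_{bc}R^j_{ab}f_e.$$

In both cases $\|D\|_{r-1}\le C\kappa\sqrt n\,\|\chi_t\|_r$, where the second case uses (C.1). By (C.3),
$$\|I_2\|_{r-2}\le Ck\kappa^2\,\frac{\sqrt B}{n}\,\|\chi_t\|_r.$$

*Bounding $I_3$ for $t<N$.* We have $(I_3)_a=(n-1)^{-1}\sum_{b,c}J_{bc}R^j_{ab}\psi_c$. Condition on $U$, $w_{t-1}$, $w_t$ and the $X_{t,i}$ with $i\ne j$. This fixes $\psi$ and all its derivatives. Transition probabilities lie in $[e^{-B},1]$, so the conditional law of $X_{t,j}$ has density at most $e^B$. Lemma A.4(ii) gives
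$$\|I_3\|_{r-2}\le C\kappa\,\frac{\sqrt B}{n}\,\|\psi\|_{r-1}.$$

*Bounding $I_2$ and $I_3$ for $t=N$.* Here $\psi=Gv_{j-1}$, where $G=\mathcal W_{jk}U_k^\top\Pi\,U_k\cdots U_j$ and $\mathcal W_{kk}=I$. The matrix $U_j$ occurs only at the two ends of $G$. For $M\in\{I,J\}$, (A.1) gives
$$(n-1)\,\mathsf R_j(M\psi)=(\mathsf{Tr}\,M)\psi-M\psi+G^\top Mv_{j-1}-\mathsf{Tr}(MG)\,v_{j-1}.$$
The first two terms add up to $(n-1)\psi$ for $M=I$, and to $-J\psi$ for $M=J$. The third term is a word of length $3k$ applied to a unit vector.

For the fourth term, expand $\Pi=\sum_i\pi_if_if_i^\top$ in an orthonormal eigenbasis. The term becomes $\sum_i\pi_i\,v_{j-1}f_i^\top\mathcal Wf_i$, for a word $\mathcal W$ of length $2k$. Since $v_{j-1}f_i^\top=U_{j-1}\cdots U_1(v_0f_i^\top)$, each summand is $\pi_i$ times a word of length $3k$ applied to a unit vector. By (A.2),
$$\|I_2\|_{r-2}+\|I_3\|_{r-2}\le C\,\frac{1+\|\mathsf{Tr}\,\Pi\|_{L^2}}{n}.$$

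Summing these bounds over $j$ proves (C.8).

**Step 6: completing the proof.** If $\omega>1/N$, the bound in the proposition exceeds $1$ and there is nothing to prove. So assume $\omega\le1/N$.

By (C.1), $\|\varphi_N\|_{2N}\le2$. For $t<N$, we have $\|\varphi_t\|_{2t}\le\|\chi_t\|_{2t}+\|(1-\mathsf R)\chi_t\|_{2t}$. Backward induction with (C.7) and (C.8) now gives
$$\|\chi_t\|_{2t}\le2(1+1/N)^{2(N-t)}\le2e^2\qquad(0\le t<N).$$
Hence the sum in (C.6) has absolute value at most $CN\sqrt k\,\omega$.

It remains to bound the first term of (C.6). The vector $v_{j-1}$ does not depend on $U_j$. Integration by parts against the prior density gives
$$\mathbb E\langle\mathsf R_j\chi_{0,j},v_{j-1}\rangle=-\frac1{n-1}\sum_{a,b}\mathbb E\big[(v_{j-1})_a\,(\chi_{0,j})_b\,R^j_{ab}\langle y,v_k\rangle\big].$$
The matrix with entries $R^j_{ab}\langle y,v_k\rangle$ is $\tilde yv_{j-1}^\top-v_{j-1}\tilde y^\top$, where $\tilde y=(U_k\cdots U_j)^\top y$. Its spectral norm is at most $2|y|$. So the first term of (C.6) has absolute value at most $Ck|y|/n$.

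Finally, (C.4) gives
$$\mathbb E\,v_k^\top\Pi v_k-\mathbb E\langle\varphi_N,u_N\rangle=\mathbb E\langle U_k^\top\Pi v_k,\ v_{k-1}-u_{N,k}\rangle\le\big(2^N(2p)^k\big)^{1/2}.$$
Since $Nk^{5/2}\kappa^2\le\kappa^3$, these three bounds prove the proposition. ∎
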